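# On Lossless Block Ordering of Variables in Graphical Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labelled block ordering $\mathcal B$ restricts structural learning to the $\mathcal B$-consistent chain graphs. When some variables are hidden there may be several best chain graph models, and even a correct ordering may exclude all of them. We call $\mathcal B$ *lossless* if it excludes no inclusion optimal model, and we characterise the lossless orderings for every independence model generated by a chain graph with hidden and selection variables. An ordering is lossless if and only if the same model can be generated by a chain graph that obeys it, labels included, and in which no hidden variable has a child outside its own block. This can be decided from the generating graph in polynomial time. Sufficiency justifies a block merging strategy suggested by Roverato and La Rocca. It also implies that every optimal chain graph for a directed acyclic graph with hidden variables is equivalent to a directed acyclic graph. Necessity rests on a construction, the *$\mathcal B$-projection*, which also describes what is learnt when the ordering is wrong.

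*Keywords:* background knowledge; $\mathcal B$-essential graph; chain graph; hidden variable; inclusion optimality; labelled block ordering; Markov equivalence; selection variable.

## 1 Introduction

A *chain graph* (CG) describes conditional independence by means of arrows and lines. Undirected graphs (UGs) and directed acyclic graphs (DAGs) are its two extreme cases. We read CGs under the Lauritzen-Wermuth-Frydenberg Markov property (Frydenberg, 1990; Lauritzen, 1996), and we are concerned with the choice of the family within which a CG is learnt.

Roverato and La Rocca (2004) specified this family by a *labelled block ordering* $\mathcal B$. The variables are arranged in a sequence of blocks, and each block is declared to be an UG, a DAG or a general CG. They showed that every equivalence class within the family is represented by a CG, its *$\mathcal B$-essential graph*. If the generating graph is fully observed and agrees with $\mathcal B$, the restriction costs nothing.

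With hidden variables, the observed independencies need not be those of any CG. The aim is then an *inclusion optimal* model, one that displays only true independencies and cannot be made to display more. Greedy searches reach such models in the large sample limit (Chickering and Meek, 2002; Peña *et al.*, 2014). Lauritzen and Richardson (2002) observed that the best CG may now contradict the true order of the variables. In response, Roverato and La Rocca (2004, Section 5) suggested a *mixed strategy*: merge the blocks affected by hidden variables into one unrestricted block, and keep the rest of the ordering. They gave no guarantee for it. This raises the question of exactly which labelled block orderings retain every optimal model.

Earlier work on related questions concerns exact representation. Richardson (2001) showed that the CGs which are maximal ancestral graphs are recursive causal graphs. Bang and Didelez (2023) studied correct orderings of fully observed DAGs. Andrews *et al.* (2020) studied the learning of ancestral graphs under orderings assumed to be correct and free of confounding between blocks. For an optimal DAG under hidden confounding, guarantees on adjacencies and unshielded triples were given by Ogarrio *et al.* (2016); see also Ramsey *et al.* (2025). We know of no result that determines when an ordering or a label excludes an optimal CG.

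We answer the question for arbitrary $\mathcal B$ and an arbitrary generating CG with hidden and selection variables. The mixed strategy loses nothing, and the merged block can often be given a stronger label. Conversely, whenever $\mathcal B$ loses nothing, the observed independencies are those of a graph for which $\mathcal B$ is correct and whose hidden variables act within blocks.

Section 2 fixes the notation and Section 3 introduces lossless orderings. Their characterisation occupies Section 4, where the main result is Theorem 11. Section 5 discusses its limits.

## 2 Preliminaries and Notation

For the notions of *chain component*, *skeleton*, *immorality* and *minimal complex* we refer to Lauritzen (1996) and Roverato and La Rocca (2004).

### 2.1 Graph theory

A set of vertices of a CG $\mathcal G$ is *ancestral* if it contains $\alpha$ whenever it contains $\beta$ and either $\alpha\to\beta$ or $\alpha-\beta$. The smallest ancestral set containing $X$ is $\mathrm{An}_{\mathcal G}(X)$. The *closure graph* $\mathcal C(\tau)$ of a chain component $\tau$ is obtained from the skeleton of $\mathcal G_{\tau\cup\mathrm{pa}(\tau)}$ by making $\mathrm{pa}(\tau)$ complete. For an ancestral set $A$, the *moral graph* $(\mathcal G_A)^m$ is the union of the graphs $\mathcal C(\tau)$ with $\tau\subseteq A$.

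An UG is *decomposable* if it has no chordless cycle of length four or more, a property that can be checked in polynomial time. A decomposable graph has a *perfect numbering*, in which the earlier neighbours of each vertex form a complete set. The numbering can be made to start with any given complete set (Tarjan and Yannakakis, 1984).

A *labelled block ordering* $\mathcal B=(V_1^{\ell_1},\dots,V_k^{\ell_k})$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$; the label $g$ may be omitted. A CG on $V$ is *$\mathcal B$-consistent*, or a *$\mathcal B$-CG*, if

- edges between blocks are arrows pointing to the later block;
- blocks labelled $u$ induce UGs, and blocks labelled $d$ induce DAGs.

We put $P_i=V_1\cup\dots\cup V_{i-1}$ and $Q_i=P_i\cup V_i$. We write $\mathcal B^\circ$ for $\mathcal B$ with every label $d$ changed to $g$.

A *chain* $\mathbf X$ is a sequence $\emptyset=X_0\subset X_1\subset\dots\subset X_r=V$, and the sets $X_j\setminus X_{j-1}$ are its *layers*. A CG *has chain* $\mathbf X$ if its edges within layers are lines and its other edges point to the later layer. Every CG on $V$ has a chain.

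### 2.2 Markov equivalence and optimal maps

A *system* over $V$ is a CG $\mathcal G$ whose vertex set is partitioned into observed vertices $V$, hidden vertices $L$ and selection vertices $S$. For $X\subseteq V$ put
$$\mathcal M_{\mathcal G}(X)=(\mathcal G_{\mathrm{An}(X\cup S)})^m .$$
The *observed model* $\mathcal I(\mathcal G)$ consists of the statements $A\perp D\mid C$, for disjoint subsets of $V$, such that $C\cup S$ separates $A$ from $D$ in $\mathcal M_{\mathcal G}(A\cup D\cup C)$. It satisfies symmetry, decomposition, weak union, contraction, intersection and composition, because separation in $\mathcal G$ does (Studený and Bouckaert, 1998; Lauritzen and Sadeghi, 2018).

Two systems are *equivalent* if they have the same observed model. A CG on $V$ is a system with $L=S=\emptyset$. Two such CGs are equivalent if and only if they share their skeleton and minimal complexes (Frydenberg, 1990, Theorem 5.6).

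**Definition 1** A CG $\mathcal H$ on $V$ is a *map* for $\mathcal G$ if $\mathcal I(\mathcal H)\subseteq\mathcal I(\mathcal G)$. A map $\mathcal K$ *improves* $\mathcal H$ if $\mathcal I(\mathcal H)\subseteq\mathcal I(\mathcal K)$. A map is *optimal* if it is equivalent to every map that improves it. A $\mathcal B$-consistent map is *$\mathcal B$-optimal* if it is equivalent to every $\mathcal B$-consistent map that improves it. □

Let $\mathcal U_{\mathcal G}(X)$ be the UG on $X$ in which $\alpha$ and $\beta$ are adjacent if $\mathcal M_{\mathcal G}(X)$ has a path between them with no inner vertex in $X\cup S$. Thus they are non-adjacent exactly when $\alpha\perp\beta\mid X\setminus\{\alpha,\beta\}$ belongs to $\mathcal I(\mathcal G)$. We drop the subscript $\mathcal G$ where it is clear.

The next result is the equivalence, for graphoids, of the pairwise block-recursive and global Markov properties (Lauritzen, 1996, Theorem 3.34; Peña, 2011, Section 1).

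**Proposition 1** *A CG with chain $\mathbf X$ is a map for $\mathcal G$ if and only if, for every $j$, its skeleton contains all edges of $\mathcal U(X_j)$ that meet $X_j\setminus X_{j-1}$.*

We denote by $\mathcal G[\mathbf X]$ the map with chain $\mathbf X$ and exactly these edges.

Suppose that $A\perp D\mid C$ belongs to $\mathcal I(\mathcal G)$, and take a chain with $X_1=A\cup D\cup C$. Then $C$ separates $A$ from $D$ in $\mathcal U(X_1)$, so $\mathcal G[\mathbf X]$ displays the statement. Hence
$$\mathcal I(\mathcal G)=\bigcup\{\mathcal I(\mathcal H):\mathcal H\text{ is an optimal map for }\mathcal G\}.\tag{1}$$

## 3 Lossless block orderings

In this section we state what is required of an ordering and introduce the graphical condition that will characterise it.

**Definition 2** A labelled block ordering $\mathcal B$ is *lossless* for $\mathcal G$ if every optimal map for $\mathcal G$ is equivalent to a $\mathcal B$-CG. □

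Every map is improved by an optimal one. For a lossless ordering, therefore, the optimal and the $\mathcal B$-optimal maps give the same models. Note that losslessness depends on $\mathcal G$ only through $\mathcal I(\mathcal G)$.

**Example 1** A treatment $a$ is followed by a response $b$, and later by responses $c_1,\dots,c_n$. Let $\mathcal G$ consist of $a\to b$ and $b\leftarrow\lambda_j\to c_j$ for $j=1,\dots,n$, with the $\lambda_j$ hidden. The observed model is that of the DAG in which $a,c_1,\dots,c_n$ all point at $b$. This DAG has $n+1$ edges and gives the only optimal model.

Put $C=\{c_1,\dots,c_n\}$. The graph $\mathcal U(X)$ is complete whenever $b\in X$. Hence every map consistent with the true time ordering $(\{a\},\{b\},C)$ is complete, and the same holds for $(\{a\},(\{b\}\cup C)^u)$. In contrast, $(\{a\},(\{b\}\cup C)^d)$ is lossless. □

**Definition 3** A system $\mathcal G$ is *confined* to $\mathcal B$ if $S=\emptyset$ and $L$ can be split into possibly empty sets $L_1,\dots,L_k$ so that, with $W_i=V_i\cup L_i$,

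(a) $\mathcal G$ is $(W_1^{\ell_1},\dots,W_k^{\ell_k})$-consistent;

(b) no vertex of $L_i$ has a child outside $W_i$. □

Hidden vertices of a confined system may have observed parents in earlier blocks.

**Example 1 (continued).** The system is confined to the third ordering but not to the first two. However, a hidden variable acting across blocks does not always cause a loss. Take $n=1$ and add the arrows $a\to c_1$ and $e\to a$, with $e$ observed. The ordering $(\{e\},\{a\},\{b\},\{c_1\})$ is now lossless, because replacing $\lambda_1$ by the arrow $b\to c_1$ gives an equivalent system. □

## 4 Graphical characterisation of lossless orderings

We first show that confinement implies losslessness. We then associate a confined system with every system, and use it to prove the converse up to equivalence.

### 4.1 Confinement implies losslessness

Throughout this subsection $S=\emptyset$. For $X\subseteq V$ put $\overline X=V\cap\mathrm{An}(X)$, and call $X$ *closed* if $\overline X=X$. For closed $X$, the paths defining $\mathcal U(X)$ have only hidden inner vertices.

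A *cell* is a nonempty set $T=\tau\cap V$, where $\tau$ is a chain component of $\mathcal G$. A cell $T$ is *terminal* in a closed set $Y\supseteq T$ if $Y\setminus T$ is closed. A *causal chain* is a chain of closed sets whose layers are cells. Any nested family of closed sets extends to a causal chain: between consecutive members, add the missing cells in a topological order of the chain components. If $\mathbf Y$ is a causal chain, we call $\mathcal G[\mathbf Y]$ an *aligned* map.

Parts (i) and (ii) below are forms of the ordered upward and downward stability of Sadeghi (2017).

**Lemma 2** *Let $X,Y\subseteq V$.*

*(i) If two vertices of $X$ are joined in $\mathcal U(\overline X)$ by a path with no inner vertex in $X$, then they are adjacent in $\mathcal U(X)$.*

*(ii) If $X$ is closed and $X\subseteq Y$, then every edge of $\mathcal U(X)$ is an edge of $\mathcal U(Y)$.*

*(iii) Let $T=\tau\cap V$ be terminal in the closed set $Y$. Then every edge of $\mathcal M(Y)$ meeting $\tau$ belongs to $\mathcal C(\tau)$. Moreover, the set $N(T)$ of vertices of $Y\setminus T$ adjacent to $T$ in $\mathcal U(Y)$ is complete in $\mathcal U(Y)$.*

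*Proof.* (i) We have $\mathcal M(X)=\mathcal M(\overline X)$. Expanding each edge of the given path yields a walk in this graph with no inner vertex in $X$.

(ii) The graph $\mathcal M(X)$ is a subgraph of $\mathcal M(Y)$, and hidden inner vertices lie outside $Y$.

(iii) We have $\mathrm{An}(Y)=\mathrm{An}(Y\setminus T)\cup\mathrm{An}(\tau)$. The first set does not meet $\tau$, because $Y\setminus T$ is closed, and so it contains no child of $\tau$. Nor does the second, since $\mathcal G$ has no semi-directed cycle. This proves the first assertion.

Let $\beta\in N(T)$. A path from $\beta$ to $T$ with hidden inner vertices first enters $\tau$ from some $\pi_\beta\in\mathrm{pa}(\tau)$, which is either $\beta$ or hidden. For distinct $\beta,\gamma\in N(T)$, the vertices $\pi_\beta$ and $\pi_\gamma$ are equal or adjacent in $\mathcal C(\tau)$. Joining the two initial segments gives a walk from $\beta$ to $\gamma$ with hidden inner vertices. □

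**Theorem 3** *Every map is improved by an aligned map. In particular, every optimal map is equivalent to an aligned map.*

*Proof.* Let $\mathcal H$ be a map with chain $\mathbf X$. Extend $\overline{X_1}\subseteq\dots\subseteq\overline{X_r}$ to a causal chain $\mathbf Y$, and put $\mathcal K=\mathcal G[\mathbf Y]$.

We claim that $(\mathcal K_{Y_h})^m$ is a subgraph of $\mathcal U_{\mathcal G}(Y_h)$ for every $h$. An edge of this moral graph either comes from $\mathcal K$ or joins two parents of one layer. In both cases it belongs to $\mathcal U_{\mathcal G}(Y_{h'})$ for some $h'\le h$, by the definition of $\mathcal K$ or by Lemma 2(iii). Lemma 2(ii) gives the claim.

Now let $\alpha$ and $\beta$ be adjacent in $\mathcal U_{\mathcal K}(X_j)$. The set $\overline{X_j}$ is ancestral in $\mathcal K$, so they are joined in $(\mathcal K_{\overline{X_j}})^m$ by a path with no inner vertex in $X_j$. By the claim and Lemma 2(i), they are adjacent in $\mathcal U_{\mathcal G}(X_j)$. Since $\mathcal H$ satisfies the condition of Proposition 1 for $\mathcal G$, it therefore satisfies it for $\mathcal K$. Hence $\mathcal I(\mathcal H)\subseteq\mathcal I(\mathcal K)$. □

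**Theorem 4** *If $\mathcal G$ is confined to $\mathcal B$, then every aligned map is $\mathcal B$-consistent, and $\mathcal B$ is lossless for $\mathcal G$.*

*Proof.* By Definition 3, every chain component $\sigma$ lies in one $W_i$ and satisfies $\mathrm{pa}(\sigma)\subseteq W_i\cup P_i$.

Let $T=\tau\cap V=Y_h\setminus Y_{h-1}$ be a layer of a causal chain, with $\tau\subseteq W_i$. Consider a path in $\mathcal M(Y_h)$ from $\alpha\in T$ to $\beta\in Y_h$ with hidden inner vertices. By Lemma 2(iii), its second vertex lies in $W_i\cup P_i$. A vertex of $L_i$ belongs to $\mathcal C(\sigma)$ only if $\sigma\subseteq W_i$, so its neighbours also lie in $W_i\cup P_i$. Hence all inner vertices are in $L_i$, and $\beta\in Q_i$.

It follows that no arrow of the aligned map points to an earlier block. Its lines lie within cells, and hence within blocks.

If $\ell_i=d$, the cells in $V_i$ are singletons, so $V_i$ contains no line. If $\ell_i=u$, then $\mathrm{pa}(\tau)\subseteq P_i$ and the vertices of $L_i$ have no children. The inner vertices of the path then stay in $\tau$, and $\beta\in T\cup P_i$. So $V_i$ contains no arrow.

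Losslessness now follows from Theorem 3. □

Theorem 4 justifies the mixed strategy. Suppose that $\mathcal G_V$ agrees with the substantive ordering, and that the observed vertices adjacent to hidden ones all lie in a merged block $V_i$ labelled $g$. Taking $L_i=L$ shows that the system is confined to the merged ordering. Furthermore, unconnected groups of hidden variables can be treated by separate mergers, and a merged block may be labelled $d$ whenever $\mathcal G_{W_i}$ is a DAG.

### 4.2 Construction of the $\mathcal B$-projection

Let $\mathcal G$ and $\mathcal B$ now be arbitrary. When the edges into $V_i$ are learnt, earlier blocks are conditioned on and later blocks are marginalised. We give each block a private copy of the graph that results. Conditioning is represented, as in Richardson and Spirtes (2002) and Sadeghi (2016), by making the ancestors of the conditioning set undirected.

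**Definition 4** Put $Z_i=\mathrm{An}_{\mathcal G}(Q_i\cup S)$. Let $R_i=Z_i$ if $\ell_i=u$, and $R_i=\mathrm{An}_{\mathcal G}(P_i\cup S)$ otherwise. Construct $\mathcal G^{(i)}$ from $\mathcal G_{Z_i}$ as follows:

(a) replace $\mathcal G_{R_i}$ by its moral graph;

(b) delete the vertices of $S$ and all edges within $P_i$;

(c) turn every remaining line meeting $P_i$ into an arrow out of $P_i$.

Rename the vertices of $\mathcal G^{(i)}$ outside $Q_i$ so that they form a new set $L_i$, with $L_1,\dots,L_k$ disjoint. The *$\mathcal B$-projection* $\mathcal G/\mathcal B$ is the union of $\mathcal G^{(1)},\dots,\mathcal G^{(k)}$, with the sets $L_i$ hidden. □

In $\mathcal G^{(i)}$ every edge meeting $P_i$ points out of $P_i$. The set $R_i\setminus(P_i\cup S)$ induces an UG whose parents lie in $P_i$, and the chain components outside $R_i$ are those of $\mathcal G$. Hence $\mathcal G/\mathcal B$ is a CG, and it is confined to $\mathcal B^\circ$. Note that $\mathcal G/\mathcal B=\mathcal G/\mathcal B^\circ$.

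**Example 1 (continued).** For the original system and the ordering $(\{a\},\{b\},C)$, we have $R_3=\{a,b,\lambda_1,\dots,\lambda_n\}$. In $\mathcal G^{(3)}$ the copies of the $\lambda_j$ form a complete UG. Each has parents $a$ and $b$, and child $c_j$. □

**Lemma 5** *A $\mathcal B$-CG is a map for $\mathcal G$ if and only if it is a map for $\mathcal G/\mathcal B$.*

*Proof.* A $\mathcal B$-CG has a chain that contains every $Q_i$ and has $V_i$ as a layer whenever $\ell_i=u$. Fix $X$ with $P_i\subset X\subseteq Q_i$, where $X=Q_i$ if $\ell_i=u$. By Proposition 1, it suffices to show that $\mathcal U_{\mathcal G}(X)$ and $\mathcal U_{\mathcal G/\mathcal B}(X)$ have the same edges meeting $V_i$.

Call a path *relevant* if it runs from $X\cap V_i$ to $X$ with no inner vertex in $X\cup S$. Such a path avoids $S$ and meets $P_i$ at most in its last vertex. We identify $L_i$ with the vertices it copies, and show that $\mathcal M_{\mathcal G}(X)$ and $\mathcal M_{\mathcal G/\mathcal B}(X)$ have the same relevant paths.

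Put $A=\mathrm{An}_{\mathcal G}(X\cup S)$, so that $R_i\subseteq A\subseteq Z_i$. The set $A\setminus S$ is ancestral in $\mathcal G^{(i)}$; let $\mathcal M'$ be its moral graph there. The graph $\mathcal M_{\mathcal G}(X)$ is the union of $(\mathcal G_{R_i})^m$ and the closure graphs of the components in $A\setminus R_i$. By Definition 4, deleting $S$ from this union gives $\mathcal M'$, up to edges within $P_i$. So $\mathcal M_{\mathcal G}(X)$ and $\mathcal M'$ have the same relevant paths.

Next put $A'=\mathrm{An}_{\mathcal G^{(i)}}(X)\subseteq A\setminus S$. A path of lines and forward arrows in $\mathcal G$ that starts outside $R_i$ never enters $R_i$, so $A\setminus R_i\subseteq A'$. Thus $(A\setminus S)\setminus A'$ consists of components of $\mathcal G^{(i)}$ inside $R_i$ that miss $X$ and have no child in $A\setminus S$. In $\mathcal M'$ such a component is attached only to $P_i$, so no relevant path visits it. Hence $\mathcal M'$ and $(\mathcal G^{(i)}_{A'})^m$ have the same relevant paths.

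Finally, $\mathcal M_{\mathcal G/\mathcal B}(X)$ arises from $(\mathcal G^{(i)}_{A'})^m$ by adding vertices and edges within $P_i\cup L_1\cup\dots\cup L_{i-1}$. A relevant path cannot use these, since it would have to pass through $P_i$. □

**Theorem 6** *Suppose that no label of $\mathcal B$ is $d$. Then*

*(i) the $\mathcal B$-optimal maps for $\mathcal G$ are, up to equivalence, the optimal maps for $\mathcal G/\mathcal B$;*

*(ii) $\mathcal I(\mathcal G/\mathcal B)$ is the union of the models of the $\mathcal B$-consistent maps for $\mathcal G$;*

*(iii) $\mathcal I(\mathcal G/\mathcal B)\subseteq\mathcal I(\mathcal G)$, and every system $\mathcal G'$ confined to $\mathcal B$ with $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$ satisfies $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G/\mathcal B)$.*

*Proof.* By Lemma 5, the two systems have the same $\mathcal B$-consistent maps. By Theorem 4, $\mathcal B$ is lossless for $\mathcal G/\mathcal B$. This gives (i) and, together with (1), also (ii).

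The first part of (iii) follows from (ii). For the second, Theorem 4 and (1) express $\mathcal I(\mathcal G')$ as a union of models of $\mathcal B$-CGs. All of these are maps for $\mathcal G$, so (ii) applies. □

Thus a restricted search has the same target as an unrestricted search for $\mathcal G/\mathcal B$, which is the best confined approximation to $\mathcal G$. Taking $\mathcal B=(V)$ shows that every system is equivalent to one without selection vertices.

The following consequence extends the result of Richardson (2001) from exact representations to all optimal maps.

**Corollary 7** *Let $\mathcal G$ be a DAG and put $V_0=V\cap\mathrm{An}(S)$. Then $(V_0^u,(V\setminus V_0)^d)$, with any empty block omitted, is lossless. In particular, if $S=\emptyset$ then every optimal CG is equivalent to a DAG.*

*Proof.* In the equivalent system $\mathcal G/(V)$, the components inside $\mathrm{An}_{\mathcal G}(S)$ have no parents and all others are singletons. By Lemma 2(iii), an aligned map has no arrow into $V_0$, and all its lines lie within $V_0$. Apply Theorem 3. □

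A second consequence is that an incorrect ordering cannot reverse an arrow inside a block labelled $g$. Recall that the $\mathcal B$-essential graph $\mathcal H^{\mathcal B}$ is the union of the $\mathcal B$-CGs equivalent to $\mathcal H$.

**Corollary 8** *Suppose that no label of $\mathcal B$ is $d$, and let $\mathcal H$ be $\mathcal B$-optimal for $\mathcal G$. If $\alpha\to\beta\in\mathcal H^{\mathcal B}$ with $\alpha,\beta\in V_i$, then $\beta\notin\mathrm{An}_{\mathcal G}(\{\alpha\}\cup P_i\cup S)$.*

*Proof.* By Theorems 6, 3 and 4, $\mathcal H$ is equivalent to a $\mathcal B$-consistent aligned map $\mathcal K$ for $\mathcal G/\mathcal B$. Hence $\alpha\to\beta\in\mathcal K$ and $\ell_i=g$.

If $\beta\in R_i$, its component in $\mathcal G/\mathcal B$ has all its parents in $P_i$. Lemma 2(iii) then gives $\mathrm{pa}_{\mathcal K}(\beta)\subseteq P_i$, which is false. So $\beta\notin R_i$.

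If $\beta\in\mathrm{An}_{\mathcal G}(\alpha)$, a path witnessing this avoids $R_i$ and survives in $\mathcal G/\mathcal B$. Every closed set containing $\alpha$ then contains $\beta$, contradicting $\alpha\to\beta\in\mathcal K$. □

The label $d$ lacks this property. For the fully observed graph $a\to b\to c$, the ordering $(\{c\},\{a,b\}^d)$ yields the $\mathcal B$-essential graph $c\to b\to a$, whereas the label $g$ yields $c\to b-a$.

### 4.3 Characterisation and recognition of lossless orderings

It remains to deal with the label $d$. For a chain component $\tau$ of a system with $S=\emptyset$, let $\widehat{\mathcal C}(\tau)$ be obtained from $\mathcal C(\tau)$ by joining any two vertices connected in $\mathcal C(\tau)$ by a path with hidden inner vertices. We call $\tau$ *orientable* if $\widehat{\mathcal C}(\tau)$ is decomposable. Without hidden vertices, this is the condition used by Andersson *et al.* (1997) to recognise the CGs equivalent to a DAG.

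**Lemma 9** *For a system $\mathcal G$ confined to $\mathcal B^\circ$, the following are equivalent:*

*(i) every chain component in a set $W_i$ with $\ell_i=d$ is orientable;*

*(ii) $\mathcal G$ is equivalent to a system confined to $\mathcal B$;*

*(iii) some optimal map for $\mathcal G$ is $\mathcal B$-consistent.*

*Proof.* (i)⇒(ii). We treat each such component $\tau$ in two steps.

First add the missing edges of $\widehat{\mathcal C}(\tau)$ to the system, as lines within $\tau$ or arrows into $\tau$. The components, their parent sets and the ancestral sets do not change. Each new edge of a moral graph joins vertices already connected in it through hidden vertices. So the observed model does not change either.

Then direct the lines of $\tau$ according to a perfect numbering of $\widehat{\mathcal C}(\tau)$ that starts with $\mathrm{pa}(\tau)$. The result is a CG. Before this step no minimal complex contains a line of $\tau$, since it would give a chordless cycle of length at least four in $\widehat{\mathcal C}(\tau)$. After it, two non-adjacent parents of a vertex of $\tau$ must both lie in $\mathrm{pa}(\tau)$. Thus the step preserves the minimal complexes, and hence the observed model.

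Neither step gives a hidden vertex a child outside its block. The final system is therefore confined to $\mathcal B$.

(ii)⇒(iii). This follows from Theorem 4.

(iii)⇒(i). Let $\mathcal H$ be a $\mathcal B$-consistent optimal map, and let $\mathcal K=\mathcal G[\mathbf Y]$ be an equivalent aligned map. Suppose that $\tau\subseteq W_i$, that $\ell_i=d$, and that $\widehat{\mathcal C}(\tau)$ has a chordless cycle of length at least four.

The neighbours of a hidden vertex in $\widehat{\mathcal C}(\tau)$ form a complete set, so the cycle consists of observed vertices. It lies in $Q_i$. At most two of its vertices are in $\mathrm{pa}(\tau)$, and if there are two they are consecutive. The others lie in the layer $T=\tau\cap V=Y_h\setminus Y_{h-1}$.

By Lemma 2(iii), a path in $\mathcal M(Y_h)$ can leave and re-enter $\tau\cup\mathrm{pa}(\tau)$ only through the complete set $\mathrm{pa}(\tau)$, so any such excursion can be omitted. Hence a vertex of $T$ and an observed vertex of $\tau\cup\mathrm{pa}(\tau)$ are adjacent in $\mathcal K$ exactly when they are adjacent in $\widehat{\mathcal C}(\tau)$.

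Suppose that the cycle contains two parents of $\tau$ that are non-adjacent in $\mathcal K$. Then it gives a minimal complex of $\mathcal K$ with a line in $V_i$, which $\mathcal H$ cannot share.

Otherwise the cycle is chordless in the common skeleton. Let $\delta$ be the last of its vertices in $V_i$ under a topological order of $\mathcal H_{V_i}$. Then $\delta$ and its two neighbours on the cycle form an immorality of $\mathcal H$. One of these neighbours lies in $T$, and in $\mathcal K$ it is either a child of $\delta$ or joined to $\delta$ by a line. So $\mathcal K$ lacks this immorality, again a contradiction. □

To obtain an efficient test we need a version of the pairwise Markov theorem of Lauritzen and Sadeghi (2018). We include a direct proof for systems.

**Lemma 10** *Let $\mathcal G$ and $\mathcal G'$ be systems over $V$, where $\mathcal G$ has no selection vertices, and take closures in $\mathcal G$. Suppose that every statement of $\mathcal I(\mathcal G)$ of the form*
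$$\alpha\perp\beta\mid\overline{\{\alpha,\beta\}}\setminus\{\alpha,\beta\}$$
*belongs to $\mathcal I(\mathcal G')$. Then $\mathcal I(\mathcal G)\subseteq\mathcal I(\mathcal G')$.*

*Proof.* We show by induction on $|Y|$ that $\mathcal U_{\mathcal G'}(Y)$ is a subgraph of $\mathcal U_{\mathcal G}(Y)$ for every closed $Y$. By Proposition 1, every aligned map for $\mathcal G$ is then a map for $\mathcal G'$, and the result follows from Theorem 3 and (1).

Fix $Y$. Below, adjacency refers to $\mathcal U_{\mathcal G}(Y)$ and $\perp$ refers to $\mathcal I(\mathcal G')$. Call a pair $\{\alpha,\beta\}\subseteq Y$ *valid* if $\alpha\perp\beta\mid Y\setminus\{\alpha,\beta\}$. If $T$ is terminal and $\alpha,\beta\notin T$ are non-adjacent, then Lemma 2(ii) and the induction hypothesis give
$$\alpha\perp\beta\mid Y\setminus(T\cup\{\alpha,\beta\}).\tag{2}$$
We use two facts.

*Fact 1.* In the situation of (2), if $\{\alpha,t\}$ is valid for all $t\in T$, then $\{\alpha,\beta\}$ is valid. Indeed, intersection gives $\alpha\perp T\mid Y\setminus(T\cup\{\alpha\})$. Apply contraction with (2), and then weak union.

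*Fact 2.* If $T$ and $T'$ are distinct terminal cells and $\alpha\notin T\cup T'$ has no neighbour in $T\cup T'$, then $\{\alpha,t\}$ is valid for all $t\in T\cup T'$. Indeed, with $C=Y\setminus(T\cup T'\cup\{\alpha\})$, (2) and intersection give $\alpha\perp T\mid C$ and $\alpha\perp T'\mid C$. Apply composition and weak union.

We now prove that non-adjacent pairs are valid, in three cases of increasing generality. If the closure of the pair is $Y$, it is valid by hypothesis. So in each case we may assume that some terminal cell $T^*$ misses the pair. Recall that $N(T^*)$ is complete.

1. Let $t\in T$ and $t'\in T'$, where $T$ and $T'$ are distinct terminal cells with no edge between them. Then $N(T^*)$ misses one of them, say $T$. Fact 2, applied to $t$ and the cells $T',T^*$, shows that $\{t,t'\}$ is valid.

2. Let $t\in T$, where $T$ is terminal, and let $\alpha\notin T\cup N(T)$. If $\alpha\notin N(T^*)$, Fact 2 shows that $\{\alpha,t\}$ is valid. Otherwise $N(T^*)$ misses $T$. By case 1, $\{t,t^*\}$ is valid for all $t^*\in T^*$, and Fact 1 shows that $\{\alpha,t\}$ is valid.

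3. Let $\alpha$ and $\beta$ be any non-adjacent vertices. One of them, say $\alpha$, lies outside $N(T^*)$. Case 2 and Fact 1 show that $\{\alpha,\beta\}$ is valid. □

We can now state the main result.

**Theorem 11** *For every system $\mathcal G$ over $V$ and every labelled block ordering $\mathcal B$ of $V$, the following are equivalent:*

*(i) $\mathcal B$ is lossless for $\mathcal G$;*

*(ii) $\mathcal G$ is equivalent to a system confined to $\mathcal B$;*

*(iii) $\mathcal G/\mathcal B$ is equivalent to $\mathcal G$, and its chain components in the sets $V_i\cup L_i$ with $\ell_i=d$ are orientable.*

*These conditions can be decided in time polynomial in the number of vertices of $\mathcal G$.*

*Proof.* Assume (i). Then $\mathcal B^\circ$ is also lossless, so (1) and Theorem 6(ii) give $\mathcal I(\mathcal G)=\mathcal I(\mathcal G/\mathcal B)$. The projection therefore has a $\mathcal B$-consistent optimal map, and Lemma 9 gives (iii). Next, (iii) implies (ii) by Lemma 9, and (ii) implies (i) by Theorem 4.

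If $\mathcal G$ has $n$ vertices, then $\mathcal G/\mathcal B$ has at most $kn$ and is constructed in polynomial time. The inclusion $\mathcal I(\mathcal G/\mathcal B)\subseteq\mathcal I(\mathcal G)$ always holds, by Theorem 6 applied to $\mathcal B^\circ$. For the reverse inclusion, apply Lemma 10 to $\mathcal G/(V)$ and $\mathcal G/\mathcal B$; this requires two separation checks for each pair of observed vertices. Orientability requires one decomposability check for each component. □

We conclude by showing that there is a unique most economical way of merging blocks.

**Corollary 12** *An ordering $(V_1,\dots,V_k)$ with all labels $g$ is lossless if and only if each ordering $(Q_i,V\setminus Q_i)$, $i<k$, is lossless. Hence removing exactly the boundaries that fail this test gives the finest lossless ordering obtainable by merging successive blocks.*

*Proof.* Necessity is clear. For sufficiency, let $\mathcal H$ be optimal. Suppose inductively that $Q_1,\dots,Q_{i-1}$ are ancestral in an equivalent CG $\mathcal H'$, and choose an equivalent CG $\mathcal H''$ in which $Q_i$ is ancestral. Replace $\mathcal H''_{Q_i}$ by $\mathcal H'_{Q_i}$.

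The result is a CG with the same skeleton, in which $Q_1,\dots,Q_i$ are ancestral. In this graph and in $\mathcal H''$, a minimal complex either lies wholly in $Q_i$ or has all its inner vertices outside $Q_i$. Those of the first kind are preserved because $\mathcal H'$ and $\mathcal H''$ are equivalent. Those of the second kind are unaffected by the replacement. So the new graph is equivalent to $\mathcal H$, which completes the induction. □

## 5 Discussion

By Theorem 11, knowledge of the time order alone does not guarantee that a restriction of the search space is harmless. Up to equivalence, one also needs that no hidden variable acts across the boundaries imposed. The label $d$ is less fragile. By Corollary 7, hiding vertices of a DAG never makes lines necessary. Indeed, Lemma 9 with $\mathcal B=(V^d)$ and Theorem 4 show that, for any system, either all optimal models are DAG models or none is.

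The exclusion of the label $d$ from Theorem 6 cannot be dropped. Each of the two independencies of the undirected chordless four-cycle is displayed by a DAG map. By Theorem 4, however, no system confined to $(V^d)$ has the model of the four-cycle. So no greatest confined approximation exists in this case.

The assumption that the generating graph is a CG also matters. Under $d$-separation, the feedback graph $a\to b\rightleftarrows c\leftarrow e$ has exactly the independencies $a\perp e$ and $a\perp e\mid\{b,c\}$ (Spirtes, 1995). The UG lacking only the edge between $a$ and $e$ is an optimal map. Yet every $(\{a,e\},\{b,c\})$-consistent graph with that skeleton has the immorality $a\to b\leftarrow e$. Here a correct ordering loses an optimal model although nothing is hidden.

Finally, our results concern independence models. They apply to distributions whose independencies are exactly those of a system, and they make no claim about finite samples.
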